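# Optimum order of Savitzky-Golay filters with optimized window length

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best window length of a Savitzky-Golay (SG) filter of given order is known. We ask which order is best when the order and the window length are both chosen to minimize the mean square error (MSE). Suppose that the signal power above frequency $\xi$ decays like $\xi^{-2s}$, and let the sampling rate $L$ grow. For every $s>0$ we prove that the limiting error is unimodal in the order, that the optimum order is finite and is given by an explicit recursion, and that the optimum filter is strictly better than the best ideal low-pass filter. For large $s$ the optimum order grows like $\kappa s^{3/2}$, with $\kappa\approx1.029$, and we locate it up to rounding. For a fixed Gaussian line the optimum order is asymptotic to $\kappa(\log L)^{3/2}$, and for a Lorentzian line to $\kappa(\frac12\log L)^{3/2}$.

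## I. Introduction

The SG filter [1] denoises a signal by fitting a polynomial of order $n$ in a sliding window of $N$ samples. It is a standard tool in spectroscopy and biomedical signal processing, and its user must choose both $n$ and $N$.

Persson and Strang [2] described the filter through discrete Chebyshev polynomials. From this description, Sadeghi and Behnia [3] obtained the optimum $N$ for each fixed $n$. They compared four orders on three waveforms and, weighing error against computation, recommended $n=2$. Data-driven choices of the parameters are given in [4] and [5]. The frequency response was studied in connection with stability in [6-8]; see the survey [9].

The closest theory concerns kernel density estimation. Hall and Marron [10] analyzed the choice of order for a different family of kernels. Cline [11] found precise error asymptotics when the Fourier transform is regularly varying, and the fixed-order step in our Theorem 1 is a calculation of that kind. Hansen [12] computed the exact error of polynomial kernels at normal mixtures and optimized the order numerically. To our knowledge, no earlier work determines the optimum SG order or its rate of growth.

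For a spectral tail $\xi^{-2s}$, every order $n>s-2$ gives the same rate of convergence. The best order is therefore decided by the constants, and the leading Taylor term of the bias does not give them. We compute them exactly. We also control the discrete filter uniformly in $n$, so that the minimization runs over all pairs $(n,N)$.

Section II gives the model, and Section III the estimates on the frequency response. Section IV determines the optimum order for power-law spectra (Theorems 1 and 2) and for spectral lines (Theorem 3). Section V gives numerical values and Section VI concludes.

## II. Signal model

A signal $f$ is sampled with spacing $1/L$ in white noise of fixed variance $\sigma^2$. Let $F$ be its one-sided power spectrum, a finite measure on $[0,\infty)$. Let $W(j)$, $|j|\le M$, be the SG weights of order $n$ and length $N=2M+1>n$. An odd order gives the same filter as the even order below it, so **all orders are even**. Put
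$$H(\chi)=\sum_jW(j)e^{2ij\chi}.$$
Least squares is an orthogonal projection, so $\sum W(j)^2=W(0)$ [3, Lemma 2]. Hence $\int_0^{\pi/2}H^2=\frac\pi2W(0)$, and
$$\mathrm{MSE}(n,N)=\int_0^\infty\big(1-H(\pi\xi/L)\big)^2dF(\xi)+\sigma^2W(0).\tag{1}$$
This is the time-averaged error for a periodic or stationary signal. For an isolated pulse, $dF=2|\hat f|^2d\xi$, and (1) is the integrated squared bias plus the variance over a record of unit length. As in [3], end effects are ignored. We write $(n_{opt},N_{opt})$ for any minimizer of (1), and MMSE for the minimum.

**A review of the SG weights**

Define
$$c_n=\frac{n+1}{2^n}\binom n{n/2},\qquad b_n=\frac\pi2c_n^2 .$$
Then $c_n/c_{n-2}=1+1/n$. It follows that $b_n/(n+\frac32)$ decreases, and its limit is 1 by Stirling's formula.

The polynomials $q_k(j)=k!\,\Delta^k\big[\binom{j+M}k\binom{j-M-1}k\big]$ are orthogonal on the window. We use the following known facts [2], [3], with $k$ even in the second:
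$$\sum_jq_k(j)^2=\frac N{2k+1}\prod_{l=1}^k(N^2-l^2),\qquad |q_k(0)|=\frac{c_k}{k+1}\prod_{l=1}^{k/2}\big(N^2-(2l-1)^2\big),$$
$$W(j)=\frac{(-1)^{n/2}c_n}{2N\prod_{l=1}^{n/2}(N^2-4l^2)}\,\frac{q_{n+1}(j)}j.\tag{2}$$

## III. SG filter in the frequency domain

The continuous analogue of (2) is the Legendre kernel
$$K_n(y)=\sum_{k=0}^n(k+\tfrac12)P_k(0)P_k(y)=(-1)^{n/2}c_n\frac{P_{n+1}(y)}{2y},\qquad K_n(0)=\frac{c_n^2}2 .$$
Let $j_k$ be the spherical Bessel function. Since $\int_{-1}^1P_k(y)e^{iuy}dy=2i^kj_k(u)$,
$$G_n(u):=1-\int_{-1}^1K_n(y)e^{iuy}dy=c_n\int_0^uj_{n+1}(t)\,dt.\tag{3}$$
Thus $G_n(u)\asymp u^{n+2}$ near zero, and $G_n(\infty)=1$. Formulas of this type, and their discrete counterparts used below, are classical [6-9].

**Lemma 1**:

(a) $W(0)\ge c_n^2/N$.

(b) There is an absolute constant $C$ such that, if $\varepsilon=(n+2)^C/N\le1$, then
$$W(0)\le(1+\varepsilon)c_n^2/N,\qquad|1-H(u/N)-G_n(u)|\le\varepsilon(1+u)\quad(u\ge0).$$

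(c) If $0<\chi\le\pi/4$ and $N\sin\chi>b_n$, then
$$|H(\chi)|\le\frac{2\sqrt{b_n}}{N\sin\chi-b_n}+\sqrt{2W(0)}.$$

**Proof**

(a) We have $W(0)=\sum_{k\le n}q_k(0)^2/\|q_k\|^2$. For even $k$ the term is at least
$$\frac{(2k+1)c_k^2}{(k+1)^2N}=\frac{c_k^2-c_{k-2}^2}N,$$
where $c_{-2}=0$. These bounds telescope.

(b) Let $\mathbf p$ be the vector of orthonormal Legendre polynomials of degree at most $n$. Put $y_j=2j/N$ and $\mathbf G=\frac2N\sum_j\mathbf p(y_j)\mathbf p(y_j)^T$. Then
$$\tfrac N2W(j)=\mathbf p(0)^T\mathbf G^{-1}\mathbf p(y_j),\qquad K_n(y)=\mathbf p(0)^T\mathbf p(y).$$
On $[-1,1]$, both $\mathbf p$ and $\mathbf p'$ are bounded by a fixed power of $n+2$. The error bound for Riemann sums gives $\|\mathbf G-I\|\le(n+2)^{O(1)}/N$, and hence a bound of the same form for $|\frac N2W(j)-K_n(y_j)|$. Applying the Riemann sum bound to $K_n(y)e^{iuy}$ completes the proof.

(c) The definition of $q_k$ and the generating function of the Gegenbauer polynomials give
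$$\sum_jq_k(j)e^{2ij\chi}=k!\,(2i\sin\chi)^kC^{(k+1)}_{N-1-k}(\cos\chi).$$
By (2), $\varphi=H'\sin\chi$ is a multiple of $\sin^{n+2}\chi\;C^{(n+2)}_{N-n-2}(\cos\chi)$. Therefore [13, §4.7]
$$\varphi''+Q\varphi=0,\qquad Q=N^2-\frac{(n+1)(n+2)}{\sin^2\chi}.$$
We have $\varphi(\pi/2)=0$. Using $\frac d{dy}C_m^{(\lambda)}=2\lambda C_{m-1}^{(\lambda+1)}$ and $|C_{2m}^{(\lambda)}(0)|=\binom{m+\lambda-1}m$, we also find
$$|\varphi'(\pi/2)|=c_n\frac{N^2-1}N\prod_{l=1}^{n/2}\frac{N^2-(2l+1)^2}{N^2-4l^2}\le c_nN.$$

Since $b_n^2>(n+1)(n+2)$, the function $Q$ is positive and increasing on $[\chi,\pi/2]$. So $\varphi'^2+Q\varphi^2$ increases there, and $|\varphi'|\le c_nN$. Now $H'=-\varphi''/(Q\sin\chi)$, and the second mean value theorem gives, for $\chi'\in[\chi,\pi/2]$,
$$|H(\chi')-H(\chi)|\le\frac{2c_nN}{Q(\chi)\sin\chi}\le\frac{2\sqrt{b_n}}{N\sin\chi-b_n}.$$
Finally, some $\chi'\in[\pi/4,\pi/2]$ has $H(\chi')^2\le2W(0)$. ∎

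## IV. Optimum order of the SG filter

Theorem 1 will show that the orders are ranked by
$$E_n(s)=2s\,b_n^{2s}\int_0^\infty G_n(u)^2u^{-2s-1}du,\tag{4}$$
and that the ideal low-pass filter corresponds to the value 1. The integral is finite exactly when $n>s-2$. We study it first, using the notation
$$x=n+\tfrac12,\quad h=s+\tfrac12,\quad S=s(s+1),\quad v=\tau^2,\quad R_n=(1+1/n)^{4s+2},$$
$$\Pi_{\alpha,\beta}(v)=\prod_{k\ge0}\frac{1+v/(\beta+2k)^2}{1+v/(\alpha+2k)^2}\ \propto\ \left|\frac{\Gamma((\alpha+i\tau)/2)}{\Gamma((\beta+i\tau)/2)}\right|^2 .$$

Ramanujan's integral [14] states that, for $0<a<b-\frac12$,
$$\int_{\mathbb R}\left|\frac{\Gamma(a+it)}{\Gamma(b+it)}\right|^2dt=\sqrt\pi\,\frac{\Gamma(a)\Gamma(a+\frac12)\Gamma(b-a-\frac12)}{\Gamma(b-\frac12)\Gamma(b)\Gamma(b-a)}.\tag{5}$$
Comparing its values at $a$ and $a+1$ gives
$$\frac{\int v\,\Pi_{\alpha,\beta}\,d\tau}{\int\Pi_{\alpha,\beta}\,d\tau}=\frac{\alpha(\beta-2)}{\beta-\alpha-3}\qquad(\beta>\alpha+3).\tag{6}$$

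**Lemma 2**: Let $n>s$. Then $E_n=a_nE_{n-2}+t_n$, where
$$a_n=\frac{R_n\,n(n-2s)}{(n+1)(n+1+2s)},\qquad t_n=\frac{s\sqrt\pi\,\Gamma(s+1)}{\Gamma(s+\frac12)}\,\frac{(2n+1)c_n^2b_n^{2s}}{(n+1)(n+1+2s)}\,\frac{\Gamma(n-s)}{\Gamma(n+2+s)}.\tag{7}$$
Moreover, $E_n-E_{n-2}$ has the sign of $V_n-T_n$. Here
$$T_n=\frac{(x+h)^2-R_n(x-h)^2}{R_n-1},$$
and $V_n$ is the mean of $\tau^2$ under the density proportional to $\Pi_{n-s,n+3+s}(\tau^2)/(s^2+\tau^2)$.

**Proof**

For $0<\operatorname{Re}w<n+2$, the Mellin transform of the Bessel function in (3) gives
$$m_n(w):=w\,b_n^w\int_0^\infty G_n(u)u^{-w-1}du=b_n^wc_n\frac{\sqrt\pi}{2^{w+1}}\frac{\Gamma((n+2-w)/2)}{\Gamma((n+3+w)/2)}.$$
Take $w=s+i\tau$. By Plancherel's theorem,
$$E_n=\frac s\pi\int_{\mathbb R}\frac{|m_n|^2}{s^2+v}\,d\tau,\qquad|m_n|^2=m_n(s)^2\,\Pi_{n+2-s,n+3+s}(v).\tag{8}$$
The functional equation of $\Gamma$ gives
$$\frac{|m_n|^2}{|m_{n-2}|^2}=R_n\frac{(x-h)^2+v}{(x+h)^2+v}=1+\frac{(R_n-1)(v-T_n)}{(x+h)^2+v}.\tag{9}$$
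Since $|m_{n-2}|^2/((x+h)^2+v)$ is proportional to $\Pi_{n-s,n+3+s}$, the sign rule follows.

Next put $I_n=\frac s\pi\int|m_n|^2d\tau$. By (5) and the duplication formula,
$$I_n=\frac{\sqrt\pi\,\Gamma(s+1)}{2\Gamma(s+\frac12)}c_n^2b_n^{2s}\frac{\Gamma(n+2-s)}{\Gamma(n+2+s)}.$$
Clear the denominators in the first equality of (9) and integrate as in (8). This gives
$$I_n+(n+1)(n+1+2s)E_n=R_n\big[I_{n-2}+n(n-2s)E_{n-2}\big],$$
which is (7). ∎

**Lemma 3**: Let $n\to\infty$ and $s^{3/2}/n\to z\in[0,\infty)$, with $s$ fixed or tending to infinity. Then
$$E_n(s)\to\Phi(z):=e^{4z^2/3}\operatorname{erfc}z .$$

**Proof**

Let $\alpha\in\{n-s,\,n+2-s\}$ and $\beta=n+3+s$. We have
$$-\log\Pi_{\alpha,\beta}(v)=\sum_{k\ge0}\int_{\alpha+2k}^{\beta+2k}\frac{2v\,dy}{y(y^2+v)}.$$
Expand the integrand in $v$ and sum over $k$ by the midpoint rule. Uniformly in $v\ge0$,
$$-\log\Pi_{\alpha,\beta}=d_2v-\tfrac12d_4v^2+O(d_6v^3),\qquad d_j=\frac{1+O(n^{-2})}2\int_{\alpha-1}^{\beta-1}\frac{dy}{y^j}.\tag{10}$$
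Hence $\Pi_{\alpha,\beta}(s^2\vartheta^2)$, which is at most 1, tends to $e^{-z^2\vartheta^2}$.

For fixed $s$, Stirling's formula gives $m_k(s)\to1$ as $k\to\infty$. So (9) at $v=0$ yields, with sums over even $k$,
$$\log m_n(s)^2=\sum_{k>n}\Big[4\operatorname{artanh}\frac{2h}{2k+1}-8h\operatorname{artanh}\frac1{2k+1}\Big]=\sum_{k>n}\Big[\frac{4h^3-h}{3(k+\frac12)^3}+O\Big(\frac{h^5}{k^5}\Big)\Big]\to\frac{z^2}3 .$$
Dominated convergence in (8) gives
$$E_n\to\int_{\mathbb R}\frac{e^{z^2(1/3-\vartheta^2)}}{\pi(1+\vartheta^2)}\,d\vartheta=\Phi(z).\qquad∎$$

The last integral shows that $\log\Phi$ is strictly convex in $Z=z^2$. Its slope runs from $-\infty$ to $\frac13$. Thus $\Phi$ has a unique minimizer $z_*$, determined by
$$\sqrt\pi\,z_*e^{z_*^2}\operatorname{erfc}z_*=\tfrac34,\qquad z_*\approx0.9719 .$$
We put $Z_*=z_*^2$ and
$$\kappa=\frac1{z_*}\approx1.029,\qquad\Phi_*=\Phi(z_*)\approx0.597,\qquad s_0=\frac{75+8Z_*-60Z_*^2}{60(3-2Z_*)}\approx0.436 .$$

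**Lemma 4**: For fixed $s>0$, $T_n\to S/3$ as $n\to\infty$. For $n>s\ge1$,
$$\frac S{T_n}=3+\frac{16S+3}{Y_n},\qquad Y_n=5x^2-4h^2+\frac{16h^2-9}{4D},\qquad7\le D\le7+\frac{4h^2}{9x^2}.\tag{11}$$

**Proof**

We use a classical continued fraction, with control of its tails. Put $\lambda=4h$ and $y=1/(2x)$. Define $J_{-1}=(1+y)^\lambda+(1-y)^\lambda$ and
$$J_k=\frac1{2^kk!}\int_{-1}^1(1-t^2)^k(1+yt)^{\lambda-k-1}dt\qquad(k\ge0).$$
Integrate the derivatives of $t(1-t^2)^k(1+yt)^{\lambda-k}$ and $(1-t^2)^{k+1}(1+yt)^{\lambda-k-1}$ over $[-1,1]$. Combining the results shows that the positive numbers $D_k=J_{k-1}/J_k$ satisfy
$$D_k=2k+1+\frac{(\lambda^2-(k+1)^2)y^2}{D_{k+1}}.$$
Since $R_n=\big(\frac{1+y}{1-y}\big)^\lambda$, we have
$$T_n=x^2D_0-x^2-h^2=\frac{16S+3}{4D_1}-h^2 .$$
The limit follows from $D_1\to3$. Substituting for $D_1$ and $D_2$ gives (11) with $D=D_3$. The bounds on $D_3$ hold because $\lambda\ge6$ implies $D_4\ge9$. ∎

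The next lemma says that once raising the order stops helping, it never helps again.

**Lemma 5**: If $n>s$ and $E_n\ge E_{n-2}$, then $E_{n+2}>E_n$.

**Proof**

*Case 1: $s\le1$, or $s\le2$ and $n\ge4$.* Here $a_n\ge0$. The error formula for the trapezoidal rule, applied to $y^{-4s-1}$ on $[n,n+1]$, gives
$$1-a_n=2s(4s+1)(4s+2)\frac{(n+1)^{4s+1}}{n+1+2s}\,\Omega_n>0,\qquad\Omega_n=\int_0^1\frac{t(1-t)\,dt}{(n+t)^{4s+3}}.$$
Put $\phi_n=t_n/(1-a_n)$. By (7), the hypothesis gives $E_{n-2}\le\phi_n$, and hence $E_n\le\phi_n$. It therefore suffices to prove $\phi_{n+2}>\phi_n$.

The quantity $x^{4s+3}\Omega_n$ is an even convex function of $1/x$, so it decreases with $n$. Consequently
$$\frac{\phi_{n+2}}{\phi_n}\ge\Theta(n,s):=\Big(\frac{2n+5}{2n+1}\Big)^{4s+4}\Big(\frac{n+1}{n+2}\Big)^{4s+2}\frac{(n-s)(n+1-s)}{(n+2+s)(n+3+s)}.$$
With $\epsilon=1/(n+\frac32)$,
$$\frac{\log\Theta}{2\epsilon}=1-\sum_{k=3,5,\dots}\frac{\epsilon^{k-1}}k\big[h^k+(h+1)^k+2^{2-k}h-4h-2\big].$$
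Each bracket increases with $h\ge\frac12$ and is positive for $h\ge\frac32$. So it is enough to check the two corners, where $\Theta(2,1)>1.30$ and $\Theta(4,2)>1.10$.

*An inequality for the remaining cases.* We are given $V_n\ge T_n$, and must prove $V_{n+2}>T_{n+2}$. Put $A=(n-s)^2$ and $B=(n+3+s)^2$. Let $\mu_k$ be the mean of $\tau^{2k}$ under the density proportional to $\Pi_{n-s,n+5+s}(v)/(s^2+v)$. The function
$$\Upsilon(w)=\frac{w\mu_1+\mu_2}{w+\mu_1}$$
is strictly decreasing. By the definitions and (6),
$$V_n=\Upsilon(B),\qquad V_{n+2}=\Upsilon(A),\qquad U:=\Upsilon(s^2)=\frac{(n-s)(n+3+s)}{2s+2}.$$
In particular, $T_n\le V_n<U$.

The density is a product of completely monotone functions of $v$. By Bernstein's theorem it is a mixture of centered Gaussian densities, so $\mu_2\ge3\mu_1^2$. We deduce that
$$V_n\ge t>0\quad\Longrightarrow\quad\frac1{V_{n+2}}\le\frac1t-\frac2{A+3t}+\frac2{B+3t}.\tag{12}$$
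To see this, choose $m\in(0,t)$ with $t=m\frac{B+3m}{B+m}$, and put $t'=m\frac{A+3m}{A+m}\in(t,3m]$. Let $\delta_1=\mu_1-m$ and $\delta_2=\mu_2-3m^2$. The hypothesis of (12) reads $\delta_2+(B-t)\delta_1\ge0$.

It follows that $\delta_2+(A-t')\delta_1\ge0$. For $\delta_1\le0$ this holds because $A-t'<B-t$. For $\delta_1>0$ it holds because $\delta_2\ge6m\delta_1$. Hence $V_{n+2}\ge t'$. Finally,
$$\frac1t-\frac1{t'}=\frac2{A+3m}-\frac2{B+3m},$$
and the right side decreases in $m$. This proves (12).

*Case 2: $n=2$ and $1<s<2$.* Here $U$ decreases with $s$. If $s\le1.25$, then $A<s^2$ gives $V_4>U>1>S/3>T_4$.

For larger $s$, (11) gives
$$\frac1{T_2}\le\frac3S+\frac{16+3/S}{30-3.5S}.$$
The right side is convex in $S$. At $s=1.25,\ 1.7,\ 2$ it is below $1.92,\ 1.85,\ 2.34$. So $T_2>0.52$ on $[1.25,1.7]$ and $T_2>0.42$ on $[1.7,2)$. We have $U<0.51$ for $s\ge1.6$ and $U<0.38$ for $s\ge1.7$. Thus $T_2<U$ forces $s<1.6$.

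On $[1.25,1.6]$ we apply (12) with $t=0.52$, and (11) with $Y_4<93$:
$$\frac1{V_4}\le1.973-\frac2{(2-s)^2+1.56},\qquad\frac1{T_4}\ge\frac3S+0.17 .$$
Both bounds decrease with $s$. On $[1.25,1.4]$, $[1.4,1.5]$ and $[1.5,1.6]$, the first is below $1.04$, $0.94$ and $0.87$, and the second is above $1.06$, $0.96$ and $0.89$. Hence $V_4>T_4$.

*Case 3: $s>2$, so that $x\ge\frac92$.* Put $\rho=h/x$ and $\rho'=h/(x+2)$. We first show that $\rho\le\frac34$. By (11),
$$S\,\frac{5-4\rho^2}{15+4\rho^2}\le T_n<U\le\frac{x^2-h^2}{2s},\qquad\text{so}\qquad\frac{\rho^2}{15+4\rho^2}\Big(4+\frac1{1-\rho^2}\Big)<\frac{h^2}{2sS}.$$
If $\rho>\frac34$, the left side of the last inequality exceeds $0.20$. But then $s>2.875$, and the right side is below $0.18$. This is a contradiction.

We may assume $T_{n+2}>T_n$, since $V_{n+2}>V_n$. By (12) with $t=T_n$, and by (11), it suffices to prove
$$\frac{16S+3}S\,(Y_{n+2}-Y_n)\,\frac{A+3T_n}{Y_n}\,\frac{B+3T_{n+2}}{Y_{n+2}}<2(B-A)=8(x+1)(h+1).$$
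From (11) we obtain
$$Y_{n+2}-Y_n\le20(x+1)+\frac{16h^4}{441x^2}\le20(x+1)\Big(1+\frac h{550}\Big),$$
$$Y_n\ge5(x^2-h^2),\qquad\frac{3T_n}{Y_n}=\frac{3S}{3Y_n+16S+3}\le\frac{\rho^2}5.$$
The last two bounds also hold at $n+2$, with $x+2$ and $\rho'$. Define the convex function $\psi(\rho)=\rho^2+\frac{1-\rho}{1+\rho}$. Since $S>6$, it is enough that
$$1.65\,(1+h/550)\,\psi(\rho)\,\psi(-\rho')<1+h.\tag{13}$$

If $\rho\le\frac14$, then $\psi(\rho)\le1$ and $\psi(-\rho')<1.73$, and (13) follows from $h>\frac52$.

If $\frac14\le\rho\le\frac34$, then $\psi(\rho)<0.71$ and $\psi(-\rho')<7.6$. Since $x-h\ge\frac98$, we also have
$$\psi(-\rho')\le1+\frac{2h}{x+2-h}+\frac{h^2}{8x}\le1+0.734h.$$
The left side of (13) is then at most $1.18(1+0.75h)$, which is less than $1+h$. ∎

**Power-law spectra**

We now return to the discrete filter. Given $s$ and a reference frequency $\xi_L$, put $\chi_L=\pi\xi_L/L$ and $\theta=b_n/(N\chi_L)$. By Lemma 1(a), the normalized cost satisfies
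$$\mathcal C:=\frac{sL}{\sigma^2\xi_L}\mathrm{MSE}=\mathcal B+\frac{\pi sW(0)}{\chi_L}\ge\mathcal B+2s\theta,\tag{14}$$
where $\mathcal B$ is the normalized bias term. The proofs of Theorems 1 and 3 apply to any filters whose cost $\mathcal C$ is within $o(1)$ of the infimum, and they bound $N$. So the infimum is attained for large $L$.

**Theorem 1**: Suppose that $F((\xi,\infty))\sim A_0\xi^{-2s}$ as $\xi\to\infty$, where $A_0,s>0$.

(a) There is a first order $n^*>s-2$ with $E_{n^*+2}\ge E_{n^*}$. The finite values $E_n$ decrease strictly up to $n^*$ and increase strictly from $n^*+2$ onward, with limit 1. In particular, $E_{n^*}<1$.

(b) For all large $L$ we have $n_{opt}=n^*$, except that $n^*+2$ is also possible when $E_{n^*+2}=E_{n^*}$. With $\xi_L=(sA_0L/\sigma^2)^{1/(2s+1)}$,
$$N_{opt}\sim\frac{b_{n_{opt}}L}{\pi\xi_L}E_{n^*}^{-1/(2s+1)},\qquad\mathrm{MMSE}\sim E_{n^*}^{1/(2s+1)}\,(2s+1)A_0\xi_L^{-2s}.$$

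The ideal low-pass filter with cutoff $\xi$ has error $F((\xi,\infty))+2\sigma^2\xi/L$, up to negligible aliasing. The minimum over $\xi$ is asymptotic to $(2s+1)A_0\xi_L^{-2s}$. The optimum SG filter is therefore better by a constant factor.

**Proof**

(a) As $n\to\infty$, $\Pi_{n-s,n+3+s}\to1$ boundedly. The Cauchy density has infinite second moment, so $V_n\to\infty$ by Fatou's lemma. Since $T_n$ stays bounded, $E_n$ eventually increases. Now apply Lemma 5, and Lemma 3 with $z=0$.

(b) We have $\mathcal B=\int(1-H(\chi_Lt))^2dF_L(t)$, where $F_L((t,\infty))$ tends to $t^{-2s}$ and is at most a constant times $t^{-2s}$.

Fix $n$ and let $\theta\to\theta_0\in(0,\infty)$. By Lemma 1(b), the integrand tends locally uniformly to $G_n(b_nt/\theta_0)^2$. It is also $O(\min(1,t^{2n+4}))$, because the filter reproduces polynomials of degree $n+1$ and $\sum|W|\le\sqrt{NW(0)}=O(1)$. Hence
$$\mathcal C\to E_n\theta_0^{-2s}+2s\theta_0.$$
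When $E_n=\infty$, this follows by restricting the integral to compact sets. For finite $E_n$, the limit has minimum $(2s+1)E_n^{1/(2s+1)}$, attained only at $\theta_0=E_n^{1/(2s+1)}$. By (a), optimum filters therefore satisfy $\limsup\mathcal C<2s+1$.

For optimum filters, (14) shows that $\theta$ is bounded and $W(0)\to0$. Pass to a subsequence on which $\theta\to\theta_0\ge0$, and $n$ is constant or tends to infinity. If $n\to\infty$ or $\theta_0=0$, Lemma 1(c) gives $H(\chi_Lt)\to0$ uniformly on compact subsets of $(\theta_0,\infty)$. Then
$$\liminf\mathcal C\ge\theta_0^{-2s}+2s\theta_0\ge2s+1,$$
which is a contradiction. So $n$ is constant and $\theta_0>0$, and the fixed-order limit gives all the assertions. ∎

**Theorem 2**: As $s\to\infty$, we have $\min_nE_n(s)\to\Phi_*$, and every minimizing order satisfies
$$\Big|\,n+\tfrac32-\kappa(s+s_0)^{3/2}\Big|\le1+O(s^{-1/2}).$$

Consecutive orders differ by 2, so the term 1 is only the rounding error.

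**Proof**

Let $Z=s^3/x^2$ range over a compact neighborhood of $Z_*$ in $(0,\infty)$. Write $\Pi=\Pi_{n-s,n+3+s}(s^2\vartheta^2)$. In (10),
$$d_2=\frac{s+3/2}{x^2-(s+3/2)^2}\big(1+O(x^{-2})\big),$$
and therefore
$$-\log\Pi=Z\vartheta^2+\frac1s\Big[Z\big(\tfrac32+Z\big)\vartheta^2-\tfrac12Z^2\vartheta^4\Big]+O\Big(\frac{1+\vartheta^6}{s^2}\Big).$$
Almost every $y>\beta$ lies in at least $s$ of the intervals in the formula preceding (10). Hence $\Pi\le(1+s^2\vartheta^2/\beta^2)^{-s}$. For each fixed $k$ this is $O((1+\vartheta^2)^{-k})$, uniformly for large $s$. We may therefore exponentiate the expansion and integrate it.

Let $\nu_k(Z)$ be the mean of $\vartheta^{2k}$ under the density proportional to $e^{-Z\vartheta^2}/(1+\vartheta^2)$. Then
$$\frac{V_n}{s^2}=\nu_1-\frac1s\Big[Z\big(\tfrac32+Z\big)(\nu_2-\nu_1^2)-\tfrac12Z^2(\nu_3-\nu_1\nu_2)\Big]+O(s^{-2}).$$
On the other hand, (11) gives
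$$\frac{T_n}{s^2}=\frac13+\frac1s\Big(\frac13-\frac{16Z}{45}\Big)+O(s^{-2}).$$

We have $\nu_1'=-(\nu_2-\nu_1^2)$, and $\nu_1(Z_*)=\frac13$ because $z_*$ minimizes $\Phi$. The Gaussian moments give
$$\nu_{k+1}+\nu_k=(1+\nu_1)\frac{(2k-1)!!}{(2Z)^k}.$$
So at $Z_*$ we have $\nu_2=\frac2{3Z_*}-\frac13$ and $\nu_3=Z_*^{-2}-\nu_2$. Substituting these values,
$$\frac{V_n-T_n}{s^2}=-\frac{2(3-2Z_*)}9\Big(\frac Z{Z_*}-1+\frac{3s_0}s\Big)+O\big((Z-Z_*)^2+s^{-2}\big).$$

Put $X=\kappa(s+s_0)^{3/2}$. For $|x-X|\le3$, the right side equals a positive constant times $(x-X)/X$, plus $O(s^{-2})$. By Lemma 2, $E_n-E_{n-2}$ then has the sign of $x-X$, unless $|x-X|=O(s^{-1/2})$. By Lemma 5, these local signs locate the global minimum. A minimizing order thus satisfies
$$n+\tfrac12\le X+O(s^{-1/2}),\qquad n+\tfrac52\ge X-O(s^{-1/2}).$$
The limiting value follows from Lemma 3. ∎

**Gaussian and Lorentzian lines**

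The same law holds for a single smooth signal, whose effective exponent $s$ grows with the sampling rate. In the next theorem, $p=1$ is a Lorentzian line and $p=2$ is a Gaussian line.

**Theorem 3**: Let $dF=A_0e^{-\gamma\xi^p}d\xi$ with $A_0,\gamma,p>0$. Put $\ell=\log(A_0L/(2\sigma^2))$ and $\xi_L=(\ell/\gamma)^{1/p}$. As $L\to\infty$,
$$n_{opt}\sim\kappa\Big(\frac p2\log L\Big)^{3/2},\qquad N_{opt}\sim\frac{n_{opt}L}{\pi\xi_L},$$
$$\mathrm{MMSE}=\frac{2\sigma^2\xi_L}L\Big(1+\frac{1+\log\Phi_*+o(1)}{p\log L}\Big).$$

The best ideal low-pass filter has cutoff $\xi_L$. Its error has the same form, with 1 in place of $1+\log\Phi_*\approx0.483$.

**Proof**

Take $s=(p\ell-1)/2$ in (14). Below, $c$ denotes positive constants independent of $L$. We have
$$\mathcal B=2s\int_0^\infty(1-H(\chi_Lt))^2\omega(t)\,dt,\qquad\omega(t)=e^{\ell(1-t^p)}.$$
The decreasing function $\omega$ satisfies $\omega(t)\le t^{-2s-1}$, and $\omega(t)\ge e^{cs(1-t)}$ for $t\le1$. Also, $\omega(e^{y/(2s)})\to e^{-y}$ locally uniformly.

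If $n\le s^3$ and $\theta\le2$, Lemma 1(b) applies with $\varepsilon\le L^{-1+o(1)}$. Then $\mathcal C=\mathcal B+2s\theta+o(1)$. Suppose also that $\theta\ge\frac13$. Since $\int(1+t)^2\omega\,dt=O(L)$, the same lemma gives $\sqrt{\mathcal B}=\sqrt{\mathcal B'}+o(1)$, where
$$\mathcal B'=\int_{\mathbb R}g_s(y)\,t\,\omega(t)\,dy,\qquad t=\theta e^{y/(2s)},\qquad g_s(y)=G_n\big(b_ne^{y/(2s)}\big)^2 .$$
By (4),
$$\int_{\mathbb R}g_s(y)e^{-\lambda y}dy=\frac{E_n(\lambda s)}\lambda\qquad(\lambda>0).\tag{15}$$

*Upper bound.* Write $\theta=e^{\eta/(2s)}$, so that $\mathcal B'\le e^{-\eta}E_n(s)$. Choose $n\sim\kappa s^{3/2}$, and choose $N$ so that $\eta\to\log\Phi_*$. By Lemma 3, optimum filters satisfy
$$\limsup\,(\mathcal C-2s)\le1+\log\Phi_*<1.\tag{16}$$
From now on we consider optimum filters and pass to subsequences freely. By (14), $W(0)\to0$ and $d:=2s(1-\theta)\ge-1$.

*Orders $n>s^3$ are impossible.* Put $\theta'=\theta(1+s^{-5/4})$. Lemma 1(c) gives $H(\chi_Lt)\to0$ uniformly on $[\theta',2]$. Hence
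$$\mathcal C\ge(1-o(1))\,2s\int_{\theta'}^2\omega\,dt+2s\theta'-o(1).$$
The right side is convex in $\theta'$. It is least where $\omega(\theta')=1+o(1)$, and there it equals $2s+1+o(1)$. This contradicts (16).

*Values $\theta<\frac13$ are impossible.* They give $\int_0^{3/4}H(\chi_Lt)^2dt\le\theta+o(1)<\frac12$. Then
$$\frac{\mathcal B}{2s}\ge\omega(\tfrac34)\big(\sqrt{3/4}-\sqrt{1/2}\big)^2\to\infty .$$

*Orders $n=o(s^{3/2})$ are impossible.* Put $s'=(n+1)^{2/3}$. We claim that there is a constant $K$ such that
$$\int_{-K}^{-1}g_{s'}(y)\,dy\ge c\quad\text{for all }n.\tag{17}$$
By (15) and Lemma 3, the Laplace transform of $g_{s'}$ tends to $\Psi(\lambda)=\Phi(\lambda^{3/2})/\lambda$ as $n\to\infty$. This limit grows faster than exponentially, so we can fix $\lambda>1$ with $\Psi(\lambda)>e^\lambda\Psi(1)+2$. The range $y>-1$ contributes at most $e^\lambda\Psi(1)+o(1)$ to the transform at $\lambda$. The range $y<-K$ contributes at most $e^{-K}\Psi(\lambda+1)+o(1)$, which is below 1 for large $K$. This proves (17) for large $n$. For the finitely many other orders it holds because $G_n$ is analytic and nonzero.

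Put $t_1=\theta e^{-1/(2s')}$. Then (17) gives $\mathcal B'\ge c\,\omega(t_1)$, and $2s(1-t_1)\ge d+s/(4s')$. If $s/s'\to\infty$, it follows that
$$\mathcal C-2s\ge c\,e^{c(d+s/(4s'))}-d\to\infty,$$
which contradicts (16).

*The remaining orders.* We may now assume $s^{3/2}/n\to z\in[0,\infty)$. By Lemma 3 and (15) with $\lambda=\frac12$ and $\lambda=2$,
$$\int_{|y|>K}g_s(y)e^{-y}dy=O(e^{-K/2})$$
uniformly for large $L$. In particular, $\int_{-K}^Kg_s\ge c$ for some fixed $K$. So $\mathcal B'\ge c\,\omega(\theta e^{K/(2s)})$, which excludes $d\to\infty$ as before.

Thus we may assume that $\eta$ has a finite limit $\eta_0$. The tail bound and the local convergence of $\omega$ give
$$\mathcal C-2s\to e^{-\eta_0}\Phi(z)+\eta_0\ge1+\log\Phi(z).$$
By (16), $z=z_*$ and the limit equals $1+\log\Phi_*$. Since $\theta\to1$, $b_n\sim n$ and $2s\sim p\log L$, the three formulas follow. ∎

## V. Numerical results

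The recursion (7) needs a starting value. We have $G_0^2=2(1-j_0)-(1-j_0^2)$, where $j_0$ and $j_0^2$ are the cosine transforms of the uniform density on $[-1,1]$ and the triangular density on $[-2,2]$. For $0<s<1$,
$$\int_0^\infty\frac{1-\cos uy}{u^{2s+1}}\,du=\frac{\pi|y|^{2s}}{2\Gamma(2s+1)\sin\pi s},$$
and therefore
$$E_0(s)=\Big(\frac\pi2\Big)^{2s}\frac{2\pi s\,(2s+2-4^s)}{\Gamma(2s+3)\sin\pi s}.$$
The function $E_n$ is analytic in $0<\operatorname{Re}s<n+2$. Hence running (7) from this expression gives $E_n(s)$ for every $s<n+2$, with limits taken at integer $s$.

A periodic, piecewise smooth signal whose $m$th derivative is the first to have jumps has $s=m+\frac12$. Table 1 evaluates the recursion for these signals.

Table 1: Values of $E_n(s)$, with the minimum in bold

| $s$ | $n=0$ | $2$ | $4$ | $6$ | $8$ | $10$ | $12$ | $\kappa(s+s_0)^{3/2}-\frac32$ |
|---|---|---|---|---|---|---|---|---|
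| 1/2 | **0.822** | 0.892 | 0.924 | 0.942 | 0.953 | 0.960 | 0.966 | −0.6 |
| 3/2 | 0.913 | **0.702** | 0.753 | 0.794 | 0.825 | 0.848 | 0.866 | 1.3 |
| 5/2 | ∞ | 0.732 | **0.658** | 0.683 | 0.714 | 0.742 | 0.766 | 3.7 |
| 7/2 | ∞ | 1.977 | 0.711 | **0.643** | 0.648 | 0.666 | 0.687 | 6.5 |
| 9/2 | ∞ | ∞ | 1.162 | 0.715 | 0.643 | **0.632** | 0.639 | 9.8 |

Although Theorem 2 is asymptotic, the even integer nearest to the last column is the optimum order in every row. The moving average is best for signals with jumps. Order 2, recommended in [3], is best for signals with corners. At $s=\frac72$ its limiting MSE is about 15% above the optimum, and for $s\ge4$ its ratio to the optimum grows without bound.

The best SG filter improves on the ideal low-pass filter by about 9% in the first row and 4.5% in the last. The minimum becomes flatter as $s$ grows, because the MSE involves $E_n^{1/(2s+1)}$. Choosing too high an order is therefore cheap: by Theorem 1, any fixed order above $n^*$, with its best window, is still asymptotically better than the ideal filter.

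## VI. Conclusion

We determined the order of the SG filter that minimizes the MSE at high sampling rates when the window length is also optimized. For a power-law spectrum the limiting error is unimodal in the order, so the optimum is found by running one recursion until it stops decreasing. The optimum order grows like the $3/2$ power of the spectral exponent, and like $(\log L)^{3/2}$ for Gaussian and Lorentzian lines. The results assume white noise and a known spectral tail, and they do not cover the ends of the record.

## References

[1] A. Savitzky and M. J. E. Golay, "Smoothing and differentiation of data by simplified least squares procedures," *Anal. Chem.* 36 (1964), 1627–1639.

[2] P.-O. Persson and G. Strang, "Smoothing by Savitzky-Golay and Legendre filters," in *Mathematical Systems Theory in Biology, Communications, Computation, and Finance*, Springer, 2003.

[3] M. Sadeghi and F. Behnia, "Optimum window length of Savitzky-Golay filters with arbitrary order," arXiv:1808.10489, 2018.

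[4] S. R. Krishnan and C. S. Seelamantula, "On the selection of optimum Savitzky-Golay filters," *IEEE Trans. Signal Process.* 61 (2013), 380–391.

[5] J. Fan and I. Gijbels, "Adaptive order polynomial fitting: bandwidth robustification and bias reduction," *J. Comput. Graph. Statist.* 4 (1995), 213–227.

[6] H. S. Wilf, "The stability of smoothing by least squares," *Proc. Amer. Math. Soc.* 15 (1964), 933–937; erratum, 17 (1966), 542.

[7] T. N. E. Greville, "On stability of linear smoothing formulas," *SIAM J. Numer. Anal.* 3 (1966), 157–170.

[8] W. F. Trench, "On the stability of midpoint smoothing with Legendre polynomials," *Proc. Amer. Math. Soc.* 18 (1967), 191–199.

[9] E. Diekema and T. H. Koornwinder, "Differentiation by integration using orthogonal polynomials, a survey," arXiv:1102.5219.

[10] P. Hall and J. S. Marron, "Choice of kernel order in density estimation," *Ann. Statist.* 16 (1988), 161–173.

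[11] D. B. H. Cline, "Optimal kernel estimation of densities," *Ann. Inst. Statist. Math.* 42 (1990), 287–303.

[12] B. E. Hansen, "Exact mean integrated squared error of higher order kernel estimators," *Econometric Theory* 21 (2005), 1031–1057.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[14] S. Ramanujan, "Some definite integrals," *Messenger of Math.* 44 (1915), 10–18.
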